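# A Short Analysis of Monochromatic Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Wulff, Urner and Ben-David showed that the monochromatic bi-clustering cost of a matrix $M$ can be minimized to within an additive $4\epsilon$ in randomized time $|M|^2\exp(c/\epsilon^2)$, and that exact minimization is NP-hard. We give short, self-contained proofs of both results. The approximation theorem follows from one application of the Cauchy–Schwarz inequality and one variance computation, with no Chernoff bound, union bound or case distinction. The proof gives linear running time, and a deterministic algorithm within the original time bound. Hardness follows from one reduction that works for all $K,L\ge2$.

## 1. Introduction

A bi-clustering of a matrix divides its rows into $K$ groups and its columns into $L$ groups. If the rows are viewers and the columns are films, for example, one hopes that each group of viewers has roughly one opinion of each group of films. The *monochromatic cost* of Wulff et al. (2013) is the fraction of entries that disagree with the prevailing value in their block.

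The main theorem of that paper, its Theorem 5.2, is an approximation guarantee. For fixed $K,L$ and a binary matrix $M$ with missing entries, a randomized algorithm finds, with high probability, a partition of cost at most $OPT+4\epsilon$ in time $|M|^2\exp(c/\epsilon^2)$. The companion Theorem 4.1 states that exact optimization over a finite domain $D$, $|D|\ge2$, is NP-hard when $2\le K\le L\le|D|^{K-1}$, and likewise with $K$ and $L$ exchanged.

Our main contribution is a shorter proof of the approximation theorem. The usual sampling analysis shows that almost every column is estimated accurately, and then accounts separately for the exceptional columns. We need no such statement. The cost is an inner product, so the whole loss is at most twice the distance between one vector and its sample estimate. The proof consists of displays (2) and (3) in Section 5.2, and it works over any finite domain.

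We also prove the hardness theorem. The original argument treats $K=L=2$ and then uses a second construction to reach larger values. We replace both stages by an exact count in a known graph encoding. This covers all $K,L\ge2$, as Wulff et al. conjectured.

All proofs are given in place, and Theorems 4.1, 4.3 and 5.2 and Corollary 5.3 are numbered as their counterparts in the original paper. The main theorem needs only Sections 3.1, 5.1 and 5.2.

## 2. Related Work

Sampling a few items and trying all their labelings is a standard approach to dense problems (Goldreich et al., 1998; Arora et al., 1999). Alon & Sudakov (1999) use it to obtain a linear time scheme for hypercube segmentation, which they also derandomize. That problem is the binary case of ours with $L=2^K$ and no missing entries.

Wulff et al. (2013) sample both rows and columns, and combine the two partitions that the samples induce. The sample size in their pseudo-code is of order $\epsilon^{-2}\log(1/\epsilon)$, and this logarithm enters the exponent of the running time. We use one sample, of size $O(\epsilon^{-2})$, as the stated time bound requires. Our comparisons refer to the algorithm and proof outlines in their proceedings text.

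The simplest earlier analysis we know that applies to all $K,L$ is the one for free games (Aaronson et al., 2014; Grossman & Moshkovitz, 2015, Section 7.1). For a fixed pattern, our algorithm is essentially theirs, and the saving lies in the analysis. That analysis applies a Chernoff bound to each column and label and then takes a union bound. With a constant-size sample it must also control the fraction of badly estimated columns. We remove these three steps, and with them the factor $\log(1/\epsilon)$. Mathieu & Schudy (2008) reach the exponent $O(\epsilon^{-2})$ for general dense constraint problems, through a martingale analysis of a greedy process.

The tool we use instead, the mean squared error of a sampled average of vectors, is classical. It is known as Maurey's empirical method (Pisier, 1981), and Inaba et al. (1994) applied it to $k$-means.

The hardness constructions are borrowed. Bulteau et al. (2015, Theorem 3 and Corollary 4) reduce graph coloring to co-clustering under the maximum norm, using the matrix and the grouping of edges that we use. If their middle value is read as a missing entry, their argument already yields the case $K,L\ge3$. We count the errors exactly, which brings $\min(K,L)=2$ under the same proof. Feige (2014) proves hardness for two row groups without missing entries, by combining the same incidence structure with Hadamard blocks. Theorem 4.3 applies that device, also used by Roth & Viswanathan (2008), to all $K,L$.

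## 3. The Monochromatic Bi-Clustering Cost Function

### 3.1. Formal Definition

Fix a finite domain $D$ and positive integers $K,L$. The input is a matrix $M\in(D\cup\{\star\})^{m\times n}$, where $\star$ marks a missing entry, and $|M|=mn$. A partition is given by a row labeling $x\in[K]^m$ and a column labeling $y\in[L]^n$.

Following Wulff et al., a *pattern* is a matrix $A\in D^{K\times L}$. Position $(i,j)$ is an *error* of the triple $(A,x,y)$ if
$$M[i,j]\notin\{A[x_i,y_j],\star\}.$$
Let $Mon_A(x,y)$ be the number of errors divided by $mn$. The best pattern for a given partition assigns to each block a most frequent non-$\star$ value. Hence the monochromatic cost is
$$Mon(x,y)=\min_A Mon_A(x,y).$$

**Definition 3.1.** *The $K,L$-MCBC problem asks for a partition $(x,y)$ minimizing $Mon(x,y)$. The minimum is denoted by $OPT$. The agreement of a partition is $1-Mon(x,y)$.*

We allow empty groups. This makes no difference when $m\ge K$ and $n\ge L$: splitting a group cannot raise the cost, since both parts may keep their pattern values. Running times count arithmetic operations and draws of random indices.

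### 3.2. Symmetric Version

Wulff et al. remark that their results also hold when $M$ is symmetric, $K=L$, and $x=y$ is required. We treat this version in Section 5.3.

## 4. NP-Hardness

**Theorem 4.1.** *For every finite $D$ with $|D|\ge2$ and all $K,L\ge2$, the $K,L$-MCBC problem is NP-hard.*

*Proof.* Assume $0,1\in D$ and, by transposing, $K\le L$. For a graph $G=(V,E)$ and a labeling $x\in[K]^V$, let $b(x)$ be the number of edges whose ends have equal labels. We reduce from the following problem.

**Input** A simple graph $G$ and an integer $r$.
**Question** Is $b(x)\le r$ for some $x\in[K]^V$?

For $K=2$ this is unweighted MaxCut, and for $K\ge3$ and $r=0$ it is $K$-colorability. Unweighted MaxCut and 3-colorability are NP-hard (Garey et al., 1976), and adding $K-3$ universal vertices extends the latter to $K$ colors.

Orient the edges arbitrarily. The matrix $M_G$ has a row for each vertex and a column for each edge. Column $e=(u,v)$ holds $1$ in row $u$, $0$ in row $v$, and $\star$ elsewhere. The following lemma shows that $|M_G|\cdot OPT=\min_x b(x)$, which proves the theorem. $\square$

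**Lemma 4.2.** *For every $x$, the least number of errors of $(A,x,y)$ on $M_G$, over all $A$ and $y$, is $b(x)$.*

*Proof.* If $e=(u,v)$ and $x_u=x_v$, then the $1$ and the $0$ in column $e$ are compared with the same pattern entry, so one of them is an error. Thus there are at least $b(x)$ errors.

Conversely, let $A[k,l]$ be $1$ if $k=l$ and $0$ otherwise. For $e=(u,v)$ put $y_e=x_u$, which is allowed because $K\le L$. The $1$ in column $e$ is never an error, and the $0$ is an error exactly when $x_v=x_u$. $\square$

**Matrices without $\star$ entries** Wulff et al. also prove hardness for inputs with a small fraction of missing entries, and conjecture it for inputs with none. The next statement covers both.

**Theorem 4.3.** *Theorem 4.1 remains true for matrices with no $\star$ entries.*

*Proof.* Write $\mathrm{err}(\cdot)$ for the least number of errors on a matrix. Let $M=M_G$ have $s$ missing entries, and let $N$ be the least power of two exceeding $(sK)^2$. Let $H$ be the $N\times N$ Sylvester–Hadamard matrix, a symmetric $\pm1$ matrix with $H^{\mathsf T}H=NI$.

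Form $M'$ by replacing each entry of $M$ by an $N\times N$ tile. A $0$ or $1$ becomes a constant tile of that value. A $\star$ becomes the binary tile $T$ with $(-1)^{T[i,j]}=H[i,j]$. For both $M$ and $M'$ we need only consider binary patterns, since changing any other pattern value to $0$ creates no error.

On a copy of $T$, a triple $(A,x,y)$ makes $\frac12\big(N^2-\sum_{k=1}^K p_k^{\mathsf T}Hq_k\big)$ errors. Here $p_k$ is the indicator vector of the tile's rows with label $k$, and $q_k(j)=(-1)^{A[k,y_j]}$. Since $|p_k^{\mathsf T}Hq_k|\le\|p_k\|_2\|Hq_k\|_2\le N^{3/2}$, this count is within $KN^{3/2}/2$ of $N^2/2$.

On the constant tiles, the least total number of errors is $N^2\,\mathrm{err}(M)$. Copying an optimal triple for $M$ attains this value. Conversely, given a triple for $M'$, keep one of the $N$ copies of each row and each column, independently and uniformly. The result is a triple for $M$, whose expected number of errors is $N^{-2}$ times the number on the constant tiles.

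Therefore
$$\Big|\frac{\mathrm{err}(M')}{N^2}-\frac s2-\mathrm{err}(M)\Big|\le\frac{sK}{2\sqrt N}<\frac12 .$$
The matrix $M'$ has polynomial size, and rounding recovers $\mathrm{err}(M)$ from $\mathrm{err}(M')$. $\square$

## 5. Approximation Algorithm With Guarantees

### 5.1. Algorithm Overview

We first write the cost as an inner product. For vectors indexed by pairs $(j,l)\in[n]\times[L]$, put
$$\langle u,w\rangle=\frac1n\sum_{j,l}u(j,l)\,w(j,l),\qquad \|u\|^2=\langle u,u\rangle .$$
Encode a column labeling $y$ by the $0/1$ vector $e_y$ with $e_y(j,l)=1$ exactly when $y_j=l$. Then $\|e_y\|=1$.

Given a pattern $A$, let $v_{i,k}$ be the $0/1$ vector that lists the possible errors of row $i$ under label $k$:
$$v_{i,k}(j,l)=1\iff M[i,j]\notin\{A[k,l],\star\}.$$
For a row labeling $x$, put $\mu_x=\frac1m\sum_i v_{i,x_i}$.

**Claim 5.1.** *For all $A,x,y$,*
$$Mon_A(x,y)=\langle\mu_x,e_y\rangle.\tag{1}$$

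*Proof.* Both sides equal $\frac1{mn}\sum_{i,j}v_{i,x_i}(j,y_j)$. $\square$

The algorithm estimates $\mu_x$, for an optimal $x$, by an average $g$ over a few rows whose labels it guesses. It then picks the best column labels for $g$, and the best row labels for those column labels. Ties are broken arbitrarily.

> **Algorithm 1**
>
> **Input:** $M$ and $\epsilon\in(0,1]$.
>
> 1. Let $t=\lceil L/\epsilon^2\rceil$. Draw $i_1,\dots,i_t\in[m]$ independently and uniformly.
> 2. For each pattern $A$ and each $(k_1,\dots,k_t)\in[K]^t$:
>    - (a) compute $g=\frac1t\sum_{s=1}^t v_{i_s,k_s}$;
>    - (b) for each column $j$, set $y_j=\operatorname{argmin}_l\, g(j,l)$;
>    - (c) for each row $i$, set $x_i=\operatorname{argmin}_k\,\langle v_{i,k},e_y\rangle$.
> 3. Return $(x,y)$ from an iteration with the least $Mon_A(x,y)$.

Step (b) minimizes $\langle g,e_y\rangle$ over all $y$. For that $y$, step (c) minimizes $Mon_A(x,y)$ over all $x$.

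### 5.2. Algorithm Analysis

**Theorem 5.2.** *There is a constant $c=c(K,L,|D|)$ such that Algorithm 1 runs in time $|M|\exp(c/\epsilon^2)$ and, with probability at least $3/4$, returns a partition of cost at most $OPT+2\epsilon$.*

*The best of $r$ independent runs therefore fails with probability at most $4^{-r}$. In particular, time $|M|^2\exp(c/\epsilon^2)$ suffices for success probability $1-4^{-|M|}$.*

*Proof.* Fix an optimal triple $(A,x^*,y^*)$ before sampling, and write $\mu=\mu_{x^*}$. Consider the iteration that uses this $A$ and the labels $k_s=x^*_{i_s}$, and let $g,y,x$ be what it computes. Then
$$Mon_A(x,y)-OPT\;\le\;\langle\mu,\,e_y-e_{y^*}\rangle\;\le\;\langle\mu-g,\,e_y-e_{y^*}\rangle\;\le\;2\|\mu-g\|.\tag{2}$$
The first inequality uses (1) and $Mon_A(x,y)\le Mon_A(x^*,y)$, which holds by step (c). The second uses $\langle g,e_y\rangle\le\langle g,e_{y^*}\rangle$, which holds by step (b). The third is Cauchy–Schwarz.

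Each of the $nL$ coordinates of $g$ is an average of $t$ independent $0/1$ variables whose mean is the corresponding coordinate of $\mu$. Its variance is at most $1/(4t)$, so
$$\mathbb E\,\|\mu-g\|^2\le\frac{L}{4t}\le\frac{\epsilon^2}{4}.\tag{3}$$
By Markov's inequality, $\|\mu-g\|\le\epsilon$ with probability at least $3/4$. The returned partition costs at most $Mon_A(x,y)$, so (2) gives the guarantee.

There are $|D|^{KL}K^t$ iterations, each taking $O(tnL+mnK)$ operations. Since $t\le2L/\epsilon^2$, the total is at most $|M|\exp(c/\epsilon^2)$. $\square$

**Corollary 5.3.** *For all $K,L$ and every finite $D$, maximizing the monochromatic agreement has a randomized polynomial time approximation scheme.*

*Proof.* In each block, a most frequent value accounts for at least a $1/|D|$ fraction of the non-$\star$ entries. Hence $1-OPT\ge1/|D|$. Apply Theorem 5.2 with accuracy $\epsilon/(2|D|)$ and $r=\lceil\log_4(1/\delta)\rceil$. With probability at least $1-\delta$, the loss in agreement is at most $\epsilon/|D|\le\epsilon(1-OPT)$. $\square$

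### 5.3. Deterministic and Symmetric Variants

The main theorem is now proved, and we turn to two further uses of (3). First, that estimate needs only pairwise independence, so two-point sampling (Chor & Goldreich, 1989) removes the randomness.

**Corollary 5.4.** *A deterministic algorithm finds a partition of cost at most $OPT+4\epsilon$ in time $|M|^2\exp(c'/\epsilon^2)$, where $c'=c'(K,L,|D|)$.*

*Proof.* By transposing, assume $m\le n$. Append all-$\star$ rows until the number of rows is a prime $p\le2m$, which Bertrand's postulate permits. This multiplies all costs by $m/p\ge1/2$. Put $t=\min(p,\lceil L/\epsilon^2\rceil)$. Run step 2 on each of the $p^2$ samples $i_s=a+sb \bmod p$, with $a,b\in\mathbb Z_p$, and keep the best result.

If $t=p$, a sample with $b=1$ lists every row once, so the correct labels give $g=\mu$. Otherwise, for uniform $(a,b)$ the indices $i_s$ are uniform and pairwise independent, so (3) holds. In either case some sample has $\|\mu-g\|\le\epsilon$. By (2), the loss is at most $2\epsilon$ on the padded matrix, and hence at most $4\epsilon$ on $M$. The time bound follows from $p^2\le4|M|$. $\square$

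Second, in the symmetric version the row and column labels cannot be chosen separately. Instead we look for a labeling $x$ with $\mu_x$ close to $g$. Arora et al. (1999) match such estimates by linear programming and rounding. Local search is enough, by a calculation in the style of Frank & Wolfe (1956).

**Theorem 5.5.** *In the symmetric version on $n\times n$ matrices, a labeling of cost at most $OPT+4\epsilon$ can be found with probability at least $1-4^{-n}$ in time $|M|^2\exp(c''/\epsilon^2)$, where $c''=c''(K,|D|)$. Exact optimization is NP-hard whenever $K,|D|\ge2$.*

*Proof.* If $n<K/\epsilon^2$, try all labelings. Otherwise run Algorithm 1 over symmetric patterns, with steps (b) and (c) replaced as follows. Start from any $x$. While changing a single label lowers $\|\mu_x-g\|^2$ by more than $\epsilon^2/n$, make such a change. Finally set $y=x$.

Since $\|\mu_x-g\|^2\le K$, there are at most $Kn/\epsilon^2$ changes, each found in $O(K^2n^2)$ operations. Thus $n$ independent runs fit within the time bound.

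Fix an optimal labeling $x^*$ and an optimal pattern $A$. We may take $A$ symmetric, because blocks $(k,l)$ and $(l,k)$ are transposes of each other. Write $\mu=\mu_{x^*}$. By (3), with probability at least $3/4$ the iteration with the correct pattern and labels has $\|\mu-g\|\le\epsilon$. Suppose it does, let $x$ be its final labeling, and put
$$d_i=\tfrac1n(v_{i,x_i^*}-v_{i,x_i}),\qquad d=\sum_i d_i=\mu-\mu_x .$$
Changing $x_i$ to $x_i^*$ adds $d_i$ to $\mu_x$, so the stopping rule gives
$$2\langle\mu_x-g,d_i\rangle+\|d_i\|^2\ge-\epsilon^2/n .$$
Also $\|d_i\|^2\le K/n^2\le\epsilon^2/n$. Summing over $i$ yields $2\langle\mu_x-g,d\rangle\ge-2\epsilon^2$, and so
$$\epsilon^2\ge\|\mu-g\|^2=\|(\mu_x-g)+d\|^2\ge\|d\|^2-2\epsilon^2 .$$
The symmetry of $M$ and $A$ gives $\langle\mu_x,e_{x^*}\rangle=\langle\mu,e_x\rangle$. Therefore
$$Mon_A(x,x)-OPT=\langle\mu_x-\mu,\;e_x+e_{x^*}\rangle\le2\|d\|\le2\sqrt3\,\epsilon<4\epsilon .$$
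The best of $n$ runs fails with probability at most $4^{-n}$.

For hardness, use the matrix $\begin{pmatrix}\star&M_G\\M_G^{\mathsf T}&\star\end{pmatrix}$, indexed by $V\cup E$. By Lemma 4.2, a labeling that restricts to $x$ on $V$ makes at least $2b(x)$ errors. The pattern constructed in that lemma is symmetric when $K=L$, so this bound is attained. $\square$

## 6. Conclusions

For a fixed pattern, the monochromatic cost is the inner product of an average over rows with a unit vector. An estimate of that average in mean square is therefore all that the approximation theorem requires. Hardness comes from the fact that, on the incidence matrix of a graph, the least number of errors equals the least number of uncut edges.
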